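# A DETERMINISTIC ALGORITHM WITH SUBQUADRATIC WORK PER ORACLE CALL FOR SPARSE LINEAR FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the search for a nonzero vector in a full-dimensional cone $\{x\in\mathbb R^n: Ax\ge \mathbf 0\}$ whose inequalities are supplied by a separation oracle. We give a deterministic algorithm that makes $O(N)$ oracle calls, where $N=n+\ln(1/\gamma)$ and $\gamma$ is the fraction of the unit ball occupied by the cone. If each inequality has at most $k$ nonzero coefficients, the algorithm needs $O(N(n^{1.529}+nk))$ arithmetic operations and one approximate square root per call, however many inequalities there are. The fastest published cutting plane methods spend order $n^2$ operations per call. Our bound is smaller by a power of $n$ whenever $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and it has the same order for general dense systems. For rational data, all numbers in the algorithm have polynomial size.

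## 1. INTRODUCTION

This paper shows that a system of linear inequalities given by a separation oracle can be solved faster when its inequalities are sparse. Such a system may still be very large. For instance, if the $n$ variables correspond to the edges of a complete graph, then an inequality supported on a path, a cycle, a tree or a matching has $O(\sqrt n)$ nonzero coefficients.

Our starting point is the main theorem of Chubanov [6]. Let $K=\{x:Ax\ge\mathbf 0\}$ be full-dimensional. Let $X^*$ maximize $|\det X|$ over the $n\times n$ matrices whose columns lie in $K$ and have norm at most one, and put $\Lambda=\ln(1/|\det X^*|)$. Chubanov's rescaling algorithm finds a nonzero point of $K$ with $O(n^3\Lambda)$ oracle calls and $O((n^5+n^3T)\Lambda)$ arithmetic operations, where $T$ is the cost of a normalization. It can be run on numbers of polynomial size. If $K$ contains a ball of radius $\rho$ centered at a unit vector, the rescaling algorithm of Dadush, Végh, and Zambelli [8] needs $O(n^3\log(1/\rho))$ calls and $O(n^5\log(1/\rho))$ operations.

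Cutting plane methods are faster. Vaidya's method [17] makes $O(n\log(n/\rho))$ calls. Lee, Sidford, and Wong [12] reduced the work between the calls, and Jiang, Lee, Song, and Wong [10] brought it down to $O(n^2)$ amortized operations by a randomized algorithm. Recently, Obozov and Gasnikov [14] obtained $O(n^2)$ operations per iteration deterministically, in exact real arithmetic, with an optimal number of iterations. For $\rho\le 1/n$, both [10] and [14] give $O(n^3\log(1/\rho))$ operations in total. The authors of [10] regard this bound as essentially tight unless a property such as sparsity can be exploited. We know of no published method that makes this number of calls and spends $O(n^{2-\varepsilon})$ operations per call, even for three nonzero coefficients per inequality.

The difficulty is that these methods restore a center after each cut. This involves a linear system whose right-hand side is dense even if all the inequalities are sparse. Our algorithm does not restore a center. It queries a preconditioned residual, as the second-order perceptron [5] does. Each iteration solves one linear system whose right-hand side is a single constraint vector, and changes the matrix of that system by at most one rank-one term.

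Several ingredients come from earlier work. Our potential is based on the $\ell_1$ position of Lewis [13] and is closely related to the dual of the inscribed ellipsoid problem used in [16]. We analyze it with the contraction of Cohen and Peng [7] and Ball's form of the Brascamp–Lieb inequality [3]. Deleting constraints of small leverage is Vaidya's idea [17]. Reference values whose corrections are paid for by a potential appear in [2] and [14]. The delayed updating of an inverse is due to Sankowski [15]; see [4] for the exponent $1.529$. Rows at small Hamming distance are used to accelerate matrix-vector products in [1].

Our contribution is as follows.

- We find a nonzero point of a full-dimensional cone deterministically with $O(N)$ calls, where $N=n+\ln(1/\gamma)=O(\Lambda+n\log(2+\Lambda))$. For rows with at most $k$ nonzero entries, this takes $O(N(n^{1.529}+nk+T))$ arithmetic operations. In particular, for $k\le n^{0.529}$, $\rho\le 1/n$ and unit-cost square roots, the total drops from $O(n^3\log(1/\rho))$ to $O(n^{2.529}\log(1/\rho))$.
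- Sparsity can be replaced by a weaker condition, which the algorithm need not know in advance. It allows a few dense rows, and it gives subquadratic work per call for $\pm1$ matrices of bounded VC dimension.
- As in [6], for rational data a polynomial-time oracle yields a polynomial algorithm in the Turing model.

The improvement concerns the number of arithmetic operations. For the sizes of the numbers we prove only a polynomial bound, and our constants are large.

## 2. ALGORITHM

We write $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and of ones, $\mathbf e_i$ for the standard unit vectors, and $\preceq$ for the positive semidefinite order. Let $n\ge2$. The problem is

$$Ax\ge\mathbf 0,\qquad x\ne\mathbf 0. \tag{2.1}$$

Given $x$, the oracle either confirms that $Ax\ge \mathbf 0$ or returns a row $A_j$ with $A_jx<0$. It may choose this row adaptively. The number of rows plays no role and may be infinite. The fraction of the unit ball occupied by $K=\{x:Ax\ge\mathbf 0\}$ is

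$$\gamma=\pi^{-n/2}\int_K e^{-\|x\|^2}\,dx.$$

It is positive exactly when $K$ is full-dimensional.

Let $k(A)$ be the least integer $k\ge1$ such that $A$ has no $k+1$ rows that pairwise differ in more than $k$ positions. Always $k(A)\le n$. If all but at most $k$ rows have at most $k$ nonzero entries, then $k(A)\le 2k$.

We fix the constants

$$c=1/2000,\qquad \eta=10^{-6},\qquad \theta=\eta/100.$$

A *normalization* is the computation, for a given $q>0$, of a number $p>0$ with

$$\eta^2\le p^2q\le4\eta^2. \tag{2.2}$$

Let $T$ bound its cost. If square roots are available, then $T=O(1)$. For rational $q$, a power of two satisfying (2.2) can be found in polynomial time.

Put $d=2n$ and write vectors of $\mathbb R^d$ as $\xi=(\xi',\xi'')$ with $\xi',\xi''\in\mathbb R^n$. We work with the cone

$$C=\{\xi\ge\mathbf 0:\ \xi'-\xi''\in K\}.$$

Its constraint vectors are the $\mathbf e_i$ and the *lifted rows* $(A_j,-A_j)^T$.

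Consider a finite list of nonzero vectors $a_i$ spanning $\mathbb R^d$, with positive numbers $p_i$ and $w_i$. Define

$$H=\sum_i w_ia_ia_i^T,\qquad q_i=a_i^TH^{-1}a_i,\qquad \ell_i=w_iq_i,\qquad \tau_i=\frac{p_i^2}{w_i},$$

and

$$J(p,w)=\frac12\Big(\ln\det H+\sum_i\tau_i-d\Big).$$

The leverage scores $\ell_i$ lie in $(0,1]$ and sum to $d$.

For fixed $p$, let $F(w)_i=p_i/\sqrt{q_i}$. Then

$$\ell_i/\tau_i=(w_i/F(w)_i)^2. \tag{2.3}$$

The map $F$ is monotone, and $F(\lambda w)=\sqrt\lambda\,F(w)$ for $\lambda>0$. Hence it contracts the complete metric $\operatorname{dist}(w,w')=\max_i|\ln(w_i/w_i')|$ by the factor $1/2$, as observed in [7]. It therefore has a unique fixed point $w^*$, and

$$\operatorname{dist}(w,w^*)\le2\operatorname{dist}(w,F(w))=\max_i|\ln(\ell_i/\tau_i)|. \tag{2.4}$$

Let $H_*$ be the matrix $H$ at $w^*$. Let $\sigma_i=p_i^2/w_i^*$ be the common value of $\ell_i$ and $\tau_i$ there, and put

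$$\Psi=J(p,w^*)=\tfrac12\ln\det H_*.$$

The quantities $w^*$, $H_*$, $\sigma_i$ and $\Psi$ depend only on the $a_i$ and $p_i$. They are used only in the analysis.

**Lemma 2.1.** *The following statements hold.*

*(a) $J(p,w)\ge\Psi$ for every positive $w$.*

*(b) If one $p_i$ is multiplied by $1+t>0$, then $\Psi$ changes by at least $\ln(1+t\sigma_i)$.*

*(c) If a vector $a\neq\mathbf 0$ is appended with the number $p>0$, then $\Psi$ grows by at least $\ln\big(1+p\sqrt{a^TH_*^{-1}a}\big)$.*

*(d) If a vector with $\sigma_i<1$ is deleted, then the remaining vectors span $\mathbb R^d$, none of their $\sigma_j$ decreases, and $\Psi$ changes by at least $\ln(1-\sigma_i)$.*

*(e) If $a_i^T\xi\ge0$ for all $i$ and all $\xi\in C$, then*
$$\int_C\exp\Big(-\sum_ip_ia_i^T\xi\Big)\,d\xi\le e^{-\Psi}.$$

**Proof.** Let $v_i$ be the unit vector in the direction of $H_*^{-1/2}a_i$. The fixed point equation gives

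$$\sum_i\sigma_iv_iv_i^T=I,\qquad p_ia_i=\sigma_iH_*^{1/2}v_i. \tag{2.5}$$

For arbitrary unit vectors $u_i$ and positive $w$, the Cauchy–Binet formula and the Cauchy–Schwarz inequality yield

$$\det\Big(\sum_ip_ia_iu_i^T\Big)^2\le\det H\cdot\det\Big(\sum_i\tau_iu_iu_i^T\Big)\le\det H\cdot\exp\Big(\sum_i\tau_i-d\Big).$$

The last step applies $\lambda\le e^{\lambda-1}$ to the eigenvalues. Thus

$$J(p,w)\ge\ln\Big|\det\sum_ip_ia_iu_i^T\Big|. \tag{2.6}$$

For $u_i=v_i$, the matrix in (2.6) is $H_*^{1/2}$. This proves (a).

Now apply (2.6) to a modified list at its own fixed point, still taking the old vectors $v_i$ as the $u_i$. In (b), the matrix is $H_*^{1/2}(I+t\sigma_iv_iv_i^T)$. In (c), assign to $a$ the unit vector $v$ in the direction of $H_*^{-1/2}a$. The matrix is then $H_*^{1/2}(I+p\|H_*^{-1/2}a\|\,vv^T)$. Both claims follow.

In (d), the matrix is $H_*^{1/2}(I-\sigma_iv_iv_i^T)$. It is nonsingular, so the remaining vectors span $\mathbb R^d$, and (2.6) gives the estimate. Let $\bar w$ be $w^*$ without its $i$th component, and let $\bar F$ be the map of the shortened list. Deletion decreases $H$, so $\bar F(\bar w)\le\bar w$. By monotonicity, the iterates of $\bar F$ starting at $\bar w$ decrease to the new fixed point. Hence no $\sigma_j=p_j^2/w_j^*$ decreases.

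For (e), we use the geometric Brascamp–Lieb inequality [3]. It states that if unit vectors $v_i$ and positive numbers $\sigma_i$ satisfy $\sum_i\sigma_iv_iv_i^T=I$, then

$$\int_{\mathbb R^d}\prod_if_i(v_i^T\zeta)^{\sigma_i}\,d\zeta\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{\sigma_i}$$

for all nonnegative integrable $f_i$. Take $f_i(t)=e^{-t}$ for $t\ge0$ and $f_i(t)=0$ otherwise. Substituting $\zeta=H_*^{1/2}\xi$ and using (2.5) gives (e). ∎

The algorithm keeps a list of constraint vectors of $C$. Each has a *multiplier* $y_i$, a *reference multiplier* $p_i$, and a *weight* $w_i$. An oracle call changes all the multipliers, whereas the reference multipliers and the weights are corrected one at a time.

**Algorithm 2.1.**

**Input:** A separation oracle for $Ax\ge\mathbf 0$.
**Output:** A solution of (2.1), provided that $K$ is full-dimensional.

Start with the list $\mathbf e_1,\dots,\mathbf e_d$ and with $y_i=p_i=w_i=1$. In each iteration, execute only the first applicable step, and in Steps 1–3 only for one index.

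1. If $\ell_i/\tau_i\notin[1/4,4]$ for some $i$, halve $w_i$ when the ratio exceeds $4$, and double $w_i$ otherwise.
2. If $\tau_i<\theta$ for some $i$, delete $a_i$ from the list.
3. If $|y_i-p_i|>cp_i$ for some $i$, replace $p_i$ by $(1+c)p_i$ when $y_i>p_i$, and by $(1-c)p_i$ otherwise.
4. Let
$$z=H^{-1}\sum_i(p_i-y_i)a_i,\qquad x=z'-z''.$$
If $x=\mathbf 0$, replace $x$ by $\mathbf 1$. Call the oracle at $x$, and return $x$ if it is feasible. Otherwise let $a$ be the lifted violated row, let $q=a^TH^{-1}a$, and find $p$ satisfying (2.2). Set
$$y_i:=y_i-p\,w_i\,a_i^TH^{-1}a\quad\text{for all } i. \tag{2.7}$$
Then append $a$ as a new member of the list, with multiplier $p$, reference multiplier $p$, and weight $p^2/\eta$.

In Step 4 we have $a\ne\mathbf 0$ and

$$a^Tz\le0. \tag{2.8}$$

This also holds when $x$ was replaced by $\mathbf 1$, because then $z'=z''$ and $a^Tz=0$.

Steps 2–4 are executed only when all ratios $\ell_i/\tau_i$ lie in $[1/4,4]$. By (2.4), at the start of each such step

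$$\sigma_i\le4\tau_i\ \text{ for all } i,\qquad H_*\preceq4H. \tag{2.9}$$

In particular, Lemma 2.1(d) applies to every deletion, so the list always spans $\mathbb R^d$.

**Lemma 2.2.** *The following properties hold throughout Algorithm 2.1.*

*(a) The list has at most $4d/\theta+1$ members. An iteration replaces $H$ by a matrix between $H/2$ and $2H$.*

*(b) $|y_i-p_i|\le2cp_i$ for all $i$.*

*(c) $\sum_iy_ia_i^T\xi\le\mathbf 1^T\xi$ for all $\xi\in C$.*

*(d) $\tau_i\ge\theta/512$ for all $i$.*

**Proof.** (a) Before Step 4, all $\ell_i$ are at least $\theta/4$, and they sum to $d$. This bounds the length of the list. Every change of $H$ has the form $\beta aa^T$. The number $\beta a^TH^{-1}a$ equals $-\ell_i/2$ or $\ell_i$ in Step 1, lies in $[-4\theta,0]$ in Step 2, and lies in $[\eta,4\eta]$ in Step 4. The second claim follows from $aa^T\preceq(a^TH^{-1}a)H$.

(b) Step 3 leaves a difference of at most $c$ times the old $p_i$, which is at most $2c$ times the new one. Before Step 4, the difference is at most $cp_i$. By (2.2) and (2.3), the update (2.7) changes $y_i$ by at most

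$$p\sqrt q\cdot w_i\sqrt{q_i}\le2\eta\cdot2p_i\le cp_i.$$

(c) Initially equality holds. The update (2.7) subtracts $pHH^{-1}a=pa$ from $\sum_iy_ia_i$, and the new member adds $pa$ back. A deletion removes a term that is nonnegative on $C$, since $y_i>0$ by (b).

(d) We show by induction that

$$\operatorname{dist}(w,w^*)\le\ln16,\qquad \sigma_i\ge\theta/32\ \text{ for all } i.$$

These inequalities imply (d), and they hold initially.

Step 1 does not change $w^*$. By (2.3), it moves $w_i$ to a value between $w_i$ and $F(w)_i$. Since $\operatorname{dist}(F(w),w^*)\le\operatorname{dist}(w,w^*)$, the distance to $w^*$ does not grow.

Each of Steps 2–4 changes every surviving ratio $\ell_i/\tau_i$ by a factor in $[1/2,2]$. This follows from (a) in Steps 2 and 4, and from the value of $c$ in Step 3. A new member has $\tau=\eta$ and $\ell=wq/(1+wq)$ with $wq\in[\eta,4\eta]$. Thus all ratios lie in $[1/8,8]$ after the step, and (2.4) gives the first inequality. After Step 3 or 4, all $\tau_i$ are at least $\theta/2$, so $\sigma_i\ge\tau_i/16\ge\theta/32$. After Step 2, the second inequality follows from Lemma 2.1(d). ∎

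From now on, let

$$N=n+\ln(1/\gamma).$$

**Lemma 2.3.** *If $K$ is full-dimensional, Algorithm 2.1 returns a solution of (2.1) after $O(N)$ iterations.*

**Proof.** Define

$$E=\sum_i\frac{(p_i-y_i)^2}{w_i},\qquad \Phi=\Psi-\frac{J-\Psi}{20}-12000\,E.$$

Initially $\Phi=0$. By Lemma 2.1(a), always $\Phi\le\Psi$.

We first bound $\Psi$. By Lemma 2.2(b) and (c), we have $\sum_ip_ia_i^T\xi\le2\cdot\mathbf 1^T\xi$ on $C$. Apply Lemma 2.1(e), integrate over the pairs $(\xi',\xi'')$ with a given difference $x$, and use $2|t|\le1+t^2$. This gives

$$e^{-\Psi}\ge\int_Ce^{-2\cdot\mathbf 1^T\xi}\,d\xi=4^{-n}\int_Ke^{-2\|x\|_1}\,dx\ge\Big(\frac{\sqrt\pi}{4e}\Big)^n\gamma.$$

Consequently,

$$\Phi\le2n+\ln(1/\gamma). \tag{2.10}$$

Next we estimate the change

$$\Delta\Phi=\tfrac{21}{20}\Delta\Psi-\tfrac1{20}\Delta J-12000\,\Delta E$$

in each step. The values $\ell_i$ and $\tau_i$ are those before the step.

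*Step 1.* Here $\Delta\Psi=0$. If $w_i$ is halved, then

$$2\Delta J=\ln(1-\ell_i/2)+\tau_i\le-\tau_i,$$

and $\Delta E\le4c^2\tau_i$ by Lemma 2.2(b). Hence $\Delta\Phi\ge(0.025-0.012)\tau_i$. If $w_i$ is doubled, then

$$2\Delta J=\ln(1+\ell_i)-\tau_i/2\le-\tau_i/4$$

and $\Delta E\le0$. Hence $\Delta\Phi\ge\tau_i/160$.

*Step 2.* Neither $J$ nor $E$ grows. Lemma 2.1(d) and (2.9) give $\Delta\Psi\ge\ln(1-4\theta)\ge-5\theta$. Hence $\Delta\Phi\ge-5.25\,\theta\ge-\eta/14$.

*Step 3.* Lemma 2.1(b) and (2.9) give $\Delta\Psi\ge\ln(1-c\sigma_i)\ge-5c\tau_i$. Also $\Delta J\le2c\tau_i$. The difference $|p_i-y_i|$ exceeds $cp_i$ and decreases by $cp_i$, so $\Delta E\le-c^2\tau_i$. Since $12000c=6$,

$$\Delta\Phi\ge(-5.25-0.1+6)\,c\tau_i\ge c\tau_i/2.$$

*Step 4, when the query is rejected.* By Lemma 2.1(c), (2.2) and (2.9),

$$\Delta\Psi\ge\ln(1+\eta/2)\ge\eta/3.$$

Further, $2\Delta J=\ln(1+p^2q/\eta)+\eta\le5\eta$, so $\Delta J\le 3\eta$. The new member contributes nothing to $E$. Expanding the squares after (2.7) and using (2.8), we get

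$$\begin{aligned}\Delta E&=2p\sum_i(p_i-y_i)a_i^TH^{-1}a+p^2\sum_iw_i(a_i^TH^{-1}a)^2\\&=2p\,a^Tz+p^2q\le4\eta^2.\end{aligned}$$

Thus the gain in $\Psi$ is linear in $\eta$, while the growth of $E$ is quadratic. Altogether,

$$\Delta\Phi\ge(0.35-0.15-0.048)\,\eta\ge\eta/7.$$

By Lemma 2.2(d), Steps 1 and 3 raise $\Phi$ by at least a positive absolute constant. The list starts with $d$ members and never has fewer, so the deletions never outnumber the insertions. Therefore Steps 2 and 4 together raise $\Phi$ by at least $\eta/28$ times the number of their executions. It follows that $\Phi=\Omega(t)$ after $t$ completed iterations, and (2.10) gives $t=O(N)$. The algorithm stops only at a nonzero vector accepted by the oracle. ∎

To implement the algorithm, we use fast rectangular matrix multiplication. Let $\omega(1,\mu,1)$ be the exponent of multiplying an $n\times n^\mu$ matrix by an $n^\mu\times n$ matrix. Le Gall and Urrutia [11] proved that the solution of $\omega(1,\mu,1)=1+2\mu$ satisfies $\mu<0.529$. Hence, for

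$$s=\lceil n^{0.529}\rceil,$$

an $n\times s$ matrix can be multiplied by an $s\times n$ matrix in $O(n^{2.058})$ arithmetic operations.

**Lemma 2.4.** *Let $k=k(A)$. Without knowledge of $k$, the first $t$ iterations of Algorithm 2.1 can be executed in*

$$O\big(n^2k+t\,(n^{1.529}+nk+T)\big)$$

*arithmetic operations.*

**Proof.** We store some of the returned rows as *prototypes*. Suppose that there are $P$ of them when a row arrives. We compare the row with all of them in $O(nP)$ operations. If it differs from each in more than $P$ positions, it becomes a new prototype. Otherwise its lift is a linear combination of one lifted prototype and at most $2P$ unit vectors.

The $j$th prototype differs from every earlier one in at least $j$ positions. If there were $2k+1$ prototypes, the last $k+1$ would contradict the definition of $k(A)$. Thus $P\le2k\le2n$.

Let $V$ be a matrix with $d$ rows and $O(n)$ columns. Its first $d$ columns are permanently the unit vectors. The other columns hold the lifted prototypes and the members of the list, or are free. Lemma 2.2(a) shows that $O(n)$ columns suffice. As in [15], we store $Q=V^TH^{-1}V$ in the form

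$$Q=Q_0-\sum_{j=1}^{r}\alpha_ju_ju_j^T,\qquad r\le s, \tag{2.11}$$

where $Q_0$, $\alpha_j$ and $u_j$ are explicit. Initialization takes $O(n^2)$ operations. We need three operations on this representation.

*Reading a column of $Q$* takes $O(ns)$ operations. The column belonging to a vector $a$ contains $H^{-1}a$, the number $a^TH^{-1}a$, and all the products $a_i^TH^{-1}a$.

*Storing a vector $Vg$ in a free column* takes $O(nf)$ operations if $g$ has $f$ nonzero entries. The new row and column of $Q_0$ are given by $Q_0g$, with diagonal entry $g^TQ_0g$. The new entry of each $u_j$ is $g^Tu_j$. For a new prototype $f\le d$, so all prototypes together cost $O(n^2k)$. For a new member of the list $f=O(k)$.

*Adding $\beta aa^T$ to $H$*, where $a$ is a column of $V$, amounts to appending one term to (2.11). By the Sherman–Morrison formula, its vector $u$ is the column of $Q$ belonging to $a$, and

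$$\alpha=\frac{\beta}{1+\beta a^TH^{-1}a}.$$

The denominator is positive by Lemma 2.2(a). When $r$ reaches $s$, we evaluate (2.11) by a constant number of rectangular matrix products, take the result as $Q_0$, and set $r=0$. This costs $O(n^{2.058}/s)=O(n^{1.529})$ operations per appended term.

In addition, we keep all $q_i$ and the vector $z=H^{-1}\sum_i(p_i-y_i)a_i$ explicitly after every iteration. Each iteration concerns a single vector $a$, namely the selected $a_i$ or the new lifted row. It changes $\sum_i(p_i-y_i)a_i$ by $\lambda a$, where $\lambda$ equals $0$, $y_i-p_i$, $\pm cp_i$ and $p$ in Steps 1, 2, 3 and 4, respectively. It changes $H$ by $\beta aa^T$, with $\beta=0$ in Step 3. In terms of the old $H$, the required updates are therefore, in this order,

$$z:=z+\lambda H^{-1}a,\qquad z:=z-\alpha\,(a^Tz)\,H^{-1}a,\qquad q_j:=q_j-\alpha\,(a_j^TH^{-1}a)^2.$$

Once the column of $Q$ belonging to $a$ has been read, these updates and (2.7) take $O(n)$ operations. So does the selection of the next step. Step 4 also needs one normalization. Summing the costs proves the lemma. ∎

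**Theorem 2.1.** *Suppose that $Ax\ge\mathbf 0$ defines a full-dimensional cone. The deterministic Algorithm 2.1 can be implemented so that it solves (2.1) with*

$$O(N)$$*calls to the separation oracle and*

$$O\big((n^{1.529}+n\,k(A)+T)\,N\big)$$

*arithmetic operations. Here, with $\Lambda=\ln(1/|\det X^*|)$,*

$$N=n+\ln(1/\gamma)=O\big(\Lambda+n\log(2+\Lambda)\big).$$

*If the cone contains a ball of radius $\rho\le1$ centered at a unit vector, then also $N=O(n\log(2/\rho))$.*

**Proof.** Since $N\ge n$, the two complexity bounds follow from Lemmas 2.3 and 2.4. A ball as in the last statement lies within distance $2$ of the origin, so $\gamma\ge(\rho/2)^n$.

It remains to compare $\gamma$ with $\Lambda$. Let $\nu$ be the largest eigenvalue of $(X^*)^TX^*$. The trace of this matrix is at most $n$. Applying $\lambda\le e^{\lambda-1}$ to the other eigenvalues, we obtain

$$e^{-2\Lambda}\le\nu e^{1-\nu}\le2e^{-\nu/2}.$$

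Thus $\nu\le2+4\Lambda$. Since $X^*u\in K$ for all $u\ge\mathbf 0$,

$$\gamma\ge\pi^{-n/2}e^{-\Lambda}\int_{u\ge\mathbf 0}e^{-\nu\|u\|^2}\,du=e^{-\Lambda}(4\nu)^{-n/2}.$$

Hence $\ln(1/\gamma)\le\Lambda+\frac n2\ln(8+16\Lambda)$. ∎

**Remark 2.1.** *The theorem also gives subquadratic work for some dense systems.* By Haussler's theorem [9], a set of $\pm1$ vectors of length $n$ with VC dimension $D$ and pairwise Hamming distances at least $k$ has at most $e(D+1)(2en/k)^D$ members. If the rows of a $\pm1$ matrix $A$ have VC dimension $D$, it follows that $k(A)=O(n^{D/(D+1)})$. The work is then $O((n^{1.529}+n^{2-1/(D+1)}+T)N)$.

**Remark 2.2.** *Other linear solvers can replace (2.11).* The proof of Lemma 2.4 uses that representation only to obtain $H^{-1}a$ and its products with the members of the list. Taking $s=1$ gives $O((n^2+T)N)$ operations for every $A$ without fast matrix multiplication. If the nonzero entries of each row lie within $B$ consecutive positions, then interleaving the coordinates of $\xi'$ and $\xi''$ makes $H$ a band matrix. Gaussian elimination then gives $O((nB^2+T)N)$ operations.

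We now return to the assumptions of [6].

**Corollary 2.1.** *Let $A$ be rational, with a known bound $b$ on the binary size of its entries, and let $K$ be either full-dimensional or equal to $\{\mathbf 0\}$. Then Algorithm 2.1, with a suitable limit on the number of iterations, solves (2.1) or recognizes its infeasibility. The number of oracle calls, the number of bit operations, and the sizes of the queries are polynomial in $n$ and $b$. If $A$ is integral, $O(n^2(b+\log n))$ iterations suffice.*

**Proof.** Let $A$ be integral and $K$ full-dimensional. The intersection of $K$ with some orthant is full-dimensional and pointed. By Cramer's rule, it has $n$ linearly independent integer generators of extreme rays whose entries are at most $(n2^b)^n$ in absolute value. Their determinant is a nonzero integer. Normalizing them shows that $\Lambda=O(n^2(b+\log n))$, and the same bound for $N$ follows. For rational $A$, clearing denominators in each row replaces $b$ by $O(nb)$ in this estimate. If the algorithm exceeds the resulting bound of Lemma 2.3, we stop and report $K=\{\mathbf 0\}$.

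It remains to bound the sizes. Let every normalization return a power of two. During the first $t$ iterations, Lemma 2.2(a) gives

$$2^{-t}I\preceq H\preceq2^tI.$$

Hence $|\log q|=O(t+b+\log n)$ at each insertion. After insertion, $p_i$ and $w_i$ are only multiplied by fixed rational constants, so their sizes are $O(t+b+\log n)$.

By Cramer's rule, all the matrices $H^{-1}$ have entries of size polynomial in $n$, $b$ and $t$. The same holds for the data in (2.11): the matrix $Q_0$ equals $V^TH_0^{-1}V$ for an earlier value $H_0$ of $H$, and each $u_j$ equals $V^TH_j^{-1}a$ for an earlier value $H_j$ and a constraint vector $a$.

The increments in (2.7) do not depend on $y$. Thus each $y_i$ is a sum of at most $t+1$ numbers of polynomial size, and $z$ has polynomial size by its definition. Finally, the intermediate results of fast matrix multiplication are linear or bilinear forms in its inputs, with rational coefficients of polynomial size. Keeping all fractions in lowest terms completes the proof. ∎

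The next statement is in the setting of [10], where the bound is $O(n^3\log(nR/r))$ operations.

**Corollary 2.2.** *Let a closed convex set $S\subseteq[-R,R]^n$ contain a ball of radius $r$. Suppose that, for each point outside $S$, its oracle returns a violated inequality that is valid for $S$ and has at most $k$ nonzero coefficients. With unit-cost square roots, a point of $S$ can be found deterministically with $O(n\log(nR/r))$ calls and*

$$O\big((n^{2.529}+n^2k)\log(nR/r)\big)$$

*arithmetic operations.*

**Proof.** Scale so that $R=1$, and let $K\subseteq\mathbb R^{n+1}$ be the cone generated by $S\times\{1\}$. For a nonzero query $(x,t)$, first check the inequalities $t\pm x_j\ge0$. If they hold, then $t>0$. In that case call the oracle of $S$ at $x/t$ and homogenize its answer. All rows obtained have at most $k+1$ nonzero entries.

If $x_0$ is the center of the given ball, then $K$ contains the ball of radius $r/(4\sqrt n)$ about $(x_0,1)$. This point has norm at most $\sqrt{n+1}$, so Theorem 2.1 applies with $\rho=\Omega(r/n)$. ∎

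One might hope that sparsity and small coefficients also allow far fewer oracle calls. The last statement shows that, for entries of magnitude $O(n)$, the bound of Corollary 2.1 is within a logarithmic factor of the optimum even when $k(A)\le6$.

**Proposition 2.1.** *Let $n=2r\ge4$. Every deterministic algorithm for (2.1) needs at least $r(r-1)/2$ oracle calls on some full-dimensional system with integer entries of absolute value at most $2n+4$, in which all rows but one have at most three nonzero entries.*

**Proof.** Use the variables $x_1,\dots,x_r,s_1,\dots,s_r$, and put $M=2r+2$. The system contains the inequalities

$$0\le x_i\le2s_1,\qquad s_1\le\sum_ix_i,\qquad s_{t+1}\le s_t\le2Ms_{t+1}\quad(t<r). \tag{2.12}$$

For a hidden permutation $\pi$, it also contains, for each $t<r$,

$$s_{t+1}\le s_t-x_{\pi(t)},\qquad (r+1)\,x_{\pi(j)}\le s_t\quad(j>t). \tag{2.13}$$

For small $\varepsilon>0$, all these inequalities are strict at $x_{\pi(t)}=M^{-t}$ and $s_t=\sum_{j=t}^rM^{-j}-t\varepsilon$. So the cone is full-dimensional.

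An adversary fixes $\pi$ in phases $t=1,\dots,r-1$. In phase $t$, the values $\pi(1),\dots,\pi(t-1)$ are already fixed. Let $U$ be the set of the other indices. The adversary is committed to (2.12), to (2.13) for the earlier phases, and to all its previous answers.

If a nonzero query violates a committed inequality, the adversary returns that inequality. Otherwise $0<s_t\le\sum_{i\in U}x_i$, so $(r+1)x_i>s_t$ for some $i\in U$. The adversary returns $(r+1)x_i\le s_t$, which excludes one more candidate for $\pi(t)$. After $r-t$ such answers, it makes the last candidate $\pi(t)$.

In this way the first $r(r-1)/2$ nonzero points are rejected, consistently with some permutation. Regarding the output as one further query proves the claim. ∎

## REFERENCES

[1] Anand, E., van den Brand, J., and McCarty, R. 2025. The structural complexity of matrix-vector multiplication. arXiv preprint.

[2] Atkinson, D. S., and Vaidya, P. M. 1995. A cutting plane algorithm for convex programming that uses analytic centers. *Mathematical Programming* **69**, 1–43.

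[3] Ball, K. 1991. Volume ratios and a reverse isoperimetric inequality. *J. London Math. Soc.* **44**, 351–359.

[4] van den Brand, J., Nanongkai, D., and Saranurak, T. 2019. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. *Proc. FOCS 2019*.

[5] Cesa-Bianchi, N., Conconi, A., and Gentile, C. 2005. A second-order perceptron algorithm. *SIAM Journal on Computing* **34**, 640–668.

[6] Chubanov, S. A polynomial algorithm for linear feasibility problems given by separation oracles. Preprint, University of Siegen.

[7] Cohen, M. B., and Peng, R. 2015. $\ell_p$ row sampling by Lewis weights. *Proc. STOC 2015*.

[8] Dadush, D., Végh, L. A., and Zambelli, G. Rescaling algorithms for linear conic feasibility. arXiv:1611.06427.

[9] Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69**, 217–232.

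[10] Jiang, H., Lee, Y. T., Song, Z., and Wong, S. C. 2020. An improved cutting plane method for convex optimization, convex-concave games and its applications. *Proc. STOC 2020*. arXiv:2004.04250.

[11] Le Gall, F., and Urrutia, F. 2018. Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *Proc. SODA 2018*.

[12] Lee, Y. T., Sidford, A., and Wong, S. C. 2015. A faster cutting plane method and its implications for combinatorial and convex optimization. *Proc. FOCS 2015*. arXiv:1508.04874.

[13] Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63**, 207–212.

[14] Obozov, M., and Gasnikov, A. 2026. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.

[15] Sankowski, P. 2004. Dynamic transitive closure via dynamic matrix inverse. *Proc. FOCS 2004*.

[16] Tarasov, S. P., Khachiyan, L. G., and Erlikh, I. I. 1988. The method of inscribed ellipsoids. *Soviet Math. Dokl.* **37**, 226–230.

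[17] Vaidya, P. M. 1996. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming* **73**, 291–341.
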